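# The largest hereditary condition for the pyramidal traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Scope and purpose**

A best pyramidal tour is easy to compute, but it is hard to tell whether it is a best tour. Baki and Kabadi derived sufficiency conditions for this from matrix properties that are inherited by minors. This paper asks whether a single polynomially testable condition can contain all conditions of that kind. For general matrices the answer is no, unless P = NP. For symmetric matrices and a slightly stronger form of heredity, the answer is yes.

**Abstract**

A property of cost matrices is hereditary if it passes to upper and lower minors. Among the hereditary properties that guarantee an optimal tour that is pyramidal, there is a largest one. We show that testing it is coNP-complete, even under the triangle inequality. Testing the largest upper hereditary condition is coNP-complete even for symmetric matrices. If a minor is also allowed to retain the row and the column of the same node, the largest hereditary condition remains coNP-complete in general, but can be tested in polynomial time for symmetric matrices.

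*Keywords:* Traveling salesman problem; Pyramidal tour; Hereditary property; Computational complexity

## 1. Introduction

For an $n\times n$ cost matrix $C$, the traveling salesman problem (TSP) asks for a cheapest tour through the nodes $1,\dots,n$. A tour is *pyramidal* if it increases from $1$ to $n$ and then decreases back to $1$. A cheapest pyramidal tour can be found in $O(n^2)$ time [12]. We call $C$ *pyramidal solvable* if some optimal tour is pyramidal, and any matrix property that implies this is a *sufficiency condition*.

Classical examples are the conditions of Demidenko [10] and Van der Veen [15], stated in Appendix A; see [4] for a survey. Baki and Kabadi [2] introduced hereditary properties and used them to generalize the conditions of Demidenko and Warren. They also gave an increasing sequence of upper hereditary conditions, each polynomially testable. Later work has supplied further asymmetric classes [1, 13], classified the four-point conditions [7], and recognized symmetric Demidenko matrices up to renumbering [5].

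The union of all hereditary sufficiency conditions is again such a condition. Can it be tested in polynomial time? To our knowledge, this question has not been considered. It is hard to test whether a given tour is optimal [14] or whether a given matrix is pyramidal solvable [2], but neither fact settles it. A test for a hereditary property can work upward from the small minors, so it only ever has to examine matrices whose proper minors are all pyramidal solvable. Assumptions of this strength can make a problem easy. For example, a symmetric matrix has a tour inducing an optimal tour on every subset of nodes exactly when it is a permuted Kalmanson matrix [9].

In this paper we obtain the following answers. A *window* is an iterated minor that may retain the row and the column of the same outer node.

| Largest sufficiency condition inherited by | General matrices | Symmetric matrices |
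|---|---|---|
| upper minors ($H_U$) | coNP-complete | coNP-complete |
| upper windows ($H_U^*$) | coNP-complete | coNP-complete |
| upper and lower minors ($H$) | coNP-complete | not settled here |
| all windows ($H^*$) | coNP-complete | polynomial |

The main construction encodes a Boolean formula in a matrix while keeping every proper window pyramidal solvable. It relies on the commutator method of Barrington [3].

Section 2 contains the definitions and a lemma on words. Section 3 treats general matrices. Sections 4 and 5 give the negative and the positive result for symmetric matrices.

## 2. Notation, definitions and preliminary results

A *peak* (*valley*) of a tour or path is a node that is larger (smaller) than both of its neighbors. A tour is pyramidal iff it has one peak. No tour uses a diagonal entry, so we ignore these entries. Matrices of order at most three are always pyramidal solvable.

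**Definition 1.** Let $2\le a\le b\le n-1$, $\;i,j<a$ and $u,v>b$. The *window* $C[i,j;a,b;u,v]$ is the submatrix with rows $i,a,a+1,\dots,b,u$ and columns $j,a,a+1,\dots,b,v$. If $(a,b)=(2,n-1)$, it is $C$ itself. All other windows are *proper*.

A tour of this window consists of a path from $i$ to $v$ and a path from $u$ to $j$ whose interior nodes partition $\{a,\dots,b\}$. It is pyramidal iff both paths are monotone.

**Definition 2.** A window is *upper* if $a=2$ and *lower* if $b=n-1$. An *upper minor* is an upper window with $u\ne v$, and a *lower minor* is a lower window with $i\neq j$. A property is *upper hereditary* if it passes to upper minors, and *hereditary* if it passes to upper and lower minors. We add the word *strongly* if it passes to the corresponding windows.

Minors and heredity are as in [2], except that we omit the trivial minors of order two. The Demidenko condition is strongly hereditary, since each of its inequalities for a window is one of its inequalities for $C$.

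**Definition 3.** A matrix satisfies

(i) $H$ if it and all matrices obtained from it by repeatedly taking minors are pyramidal solvable;

(ii) $H_U$ if the same holds with upper minors only;

(iii) $H^*$ if all its windows are pyramidal solvable;

(iv) $H_U^*$ if all its upper windows are pyramidal solvable.

**Observation 1.** A window of a window is a window, and likewise for upper windows. Every window is a lower window of an upper window. Hence these four properties are the largest sufficiency conditions with the four kinds of heredity. Property $H^*$ implies the other three, and $H_U^*$ implies $H_U$. Testing any of them is in coNP: a violation is certified by a window or sequence of minors, together with a tour cheaper than the best pyramidal one.

**Observation 2.** Adding a constant to all off-diagonal entries of $C$ changes the optimal tours of no window. Adding $3\max|C(x,y)|$ makes $C$ nonnegative and enforces the triangle inequality.

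**Definition 4.** Let $w$ be a word over $\{1,\dots,N\}$ and let $R\subseteq\{1,\dots,N\}$. Replace each letter $c\in R$ of $w$ by the transposition $(0\;c)$, delete the other letters, and multiply from left to right. The resulting permutation of $R\cup\{0\}$ is denoted by $w_R$. The word $w$ *accepts* $R$ if $w_R$ is a single cycle on $R\cup\{0\}$.

Reversing a word inverts $w_R$ for every $R$, so we write $w^{-1}$ for the reversed word.

**Lemma 1.** *From a 3-CNF formula $\varphi$ one can construct, in polynomial time, a number $N\geq 4$ and a word $w$ over $\{1,\dots,N\}$ such that*

(i) *$w$ accepts a set containing $1$ iff $\varphi$ is satisfiable;*

(ii) *every nonempty accepted set $R$ contains $1+\min R$.*

**Proof.** Call $1,2,3,4$ *control letters*. Give each variable one of the pairs $\{5,6\},\{7,8\},\dots$. A set $R$ makes a variable true iff it contains the smaller letter of its pair. Call $R$ *complete* if it contains all four control letters.

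A word $y$ is *admissible* if, for every $R$, the permutation $y_R$ moves no letter above $4$. Admissible words are closed under concatenation and reversal. Words in the control letters are admissible, and for complete $R$ they give every permutation of $\{0,\dots,4\}$.

An admissible word *represents* a formula $\psi$ with the 5-cycle $\sigma$ if, for complete $R$, its value is $\sigma$ when $\psi$ is true and the identity otherwise.

Let $\ell$ be the smaller letter of a variable, and consider the word
$$z=2\,(\ell\,1\,\ell)\,2\,(\ell\,1\,\ell).$$
If $\ell\in R$, the bracketed factor has value $(1\;\ell)$ or the identity. It commutes with $(0\;2)$, so $z_R$ is the identity. If $\ell\notin R$, then $z$ has the value of $2\,1\,2\,1$, which is a 3-cycle for complete $R$. Thus $z$ is admissible. Since 3-cycles generate $A_5$, a bounded product of conjugates of $z$ by control words represents the negated variable.

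We now follow Barrington [3]. Conjugation by a control word changes $\sigma$ into any other 5-cycle. Appending a control word for $\sigma^{-1}$ negates the formula. If $y$ and $y'$ represent two formulas with $(0\,1\,2\,3\,4)$ and $(0\,2\,4\,3\,1)$, then $yy'y^{-1}y'^{-1}$ represents their conjunction with $(0\,2\,1\,4\,3)$. A formula of depth $d$ in $\neg$ and $\wedge$ therefore needs length $O(4^d)$. Bracketing $\varphi$ with logarithmic depth gives a word $y_0$ of polynomial length that represents it.

For $t=1,2,3$, form $y_t$ by applying the conjunction step to two conjugates of $y_{t-1}$. Then $y_3$ still represents $\varphi$. If $R$ is not complete, admissible words take their values in a symmetric group on at most four points, and $(y_t)_R$ lies in its $t$th derived subgroup. The third derived subgroup is trivial. Hence $(y_3)_R$ is a 5-cycle if $R$ is complete and satisfies $\varphi$, and is the identity for every other $R$.

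Obtain $w$ by appending to $y_3$ the word $\ell\,\ell'\,\ell\,\ell'$ for each pair $\{\ell,\ell'\}$. This factor is a 3-cycle on $\{0,\ell,\ell'\}$ if both letters are in $R$, and is the identity otherwise.

If $R$ is accepted, $w_R$ fixes no letter of $R$. So $R$ consists of whole pairs together with none or all of the control letters, and in the latter case it satisfies $\varphi$. This gives (ii) and one direction of (i). Conversely, given a satisfying assignment, take the control letters and the pairs of the true variables. This set is accepted, because the product of two cycles with exactly one common point is a cycle. □

## 3. A hardness result for hereditary conditions

We first turn the word into a path problem. Take $N$ and $w$ from Lemma 1, and put
$$W=(1\,2\cdots N)(N\cdots2\,1)\;w\;(1\,2\cdots N)(N\cdots2\,1)=c_0c_1\cdots c_m .$$
Then $W_R=w_R$ for all $R$. The first $N$ positions form the *first block*, and the last $N$ form the *last block*. Letter $c$ occurs first at $\mathrm{first}(c)=c-1$ and last at $\mathrm{last}(c)=m+1-c$. Let $\nu(x)$ be the next position after $x$ with the letter $c_x$, where $\nu(\mathrm{last}(c))=\mathrm{first}(c)$.

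Let $h=N+1$. On the nodes $0,\dots,m+1$, the arc from $x$ to $y+1$ has the following cost $d(x,y)$, for $0\le x,y\le m$.

| Arc | Condition | $d(x,y)$ |
|---|---|---|
| straight arc | $y=x$ | $h$ if $x=0$, otherwise $0$ |
| letter arc | $y=\nu(x)$ | $0$ if $y>x$, and $1$ if $y<x$ |
| hop | $x<y$ in the same block | $h$ |
| other | all remaining pairs | $2h$ if $x<y$, and $5h$ if $x>y$ |

A letter arc of cost $1$ is a *return arc*. Each letter has exactly one.

**Definition 5.** A *section* is a quadruple $(p,q,r,s)$ with $0\le p\le q<r\le s\le m$. A *route* of the section is a path from $p$ to $s+1$ with interior node set $\{q+1,\dots,r\}$. The increasing route is the *straight route*. The section $(0,0,m,m)$ is the *whole section*.

We describe a route by the bijection
$$f:\{p\}\cup\{q+1,\dots,r\}\to\{q,\dots,r-1\}\cup\{s\}$$
for which $f(x)+1$ is the successor of $x$. The straight route costs $d(p,q)+d(r,s)\le4h$. For a set $R$ of letters, define a permutation $f_R$ of $\{0,\dots,m\}$ by $f_R(x)=\nu(x)$ if $c_x\in R$, and $f_R(x)=x$ otherwise.

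**Lemma 2.** *The permutation $f_R$ describes a route of the whole section iff $W$ accepts $R$.*

**Proof.** Identify node $m+1$ with node $0$, so that the arcs of $f_R$ form disjoint cycles. We follow these cycles while reading $W$. At time $x\in\{0,\dots,m+1\}$, let track $0$ be the node $x$. For $c\in R$, let track $c$ be the letter arc into $y+1$, where $y\ge x$ is the first remaining position with letter $c$. If there is no such position, track $c$ is the return arc of $c$.

If $c_x\notin R$, then $x$ is followed by $x+1$, and every track continues as itself. If $c_x=c\in R$, then $x$ is followed by the next letter arc of $c$, while the current letter arc of $c$ leads to $x+1$. So tracks $0$ and $c$ are interchanged.

The tracks at times $0$ and $m+1$ coincide, and every cycle contains node $0$ or a return arc. Hence the cycles correspond to those of $W_R$. □

**Lemma 3.** (i) *In every section except the whole section, the straight route is the only optimal route.*

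(ii) *In the whole section, the straight route is optimal iff $\varphi$ is unsatisfiable.*

**Proof.** We begin with (ii). The straight route costs $h$. A cheaper route uses only straight arcs and letter arcs, and has $f(0)\ne0$. It is therefore $f_R$ for some $R$ containing $1$. Every such $f_R$ costs $|R|<h$, so Lemmas 1 and 2 give (ii).

For (i), let $(q,r)\neq(0,m)$. Suppose that $f$ is another route and costs no more than the straight route. It has a descending arc, which must be a return arc. Hence $p,q$ lie in the first block and $r,s$ lie in the last block.

The straight route thus costs $th$, where $t$ counts how many of the two statements "$p<q$ or $q=0$" and "$r<s$" are true. Since $f$ pays $1$ for its return arc, it has fewer than $t$ arcs of cost $h$ and no more expensive arc. In particular, $t\ge1$.

Among the arcs of $f$, the hops are exactly those with $c_{f(x)}\neq c_x$. So $f$ contains a hop unless $\{c_p,c_r\}=\{c_q,c_s\}$ as multisets.

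*Case (i): $q=0$.* Here $p=0$ and $r<m$. The return arc of letter $1$ is unavailable, so $f(0)=0$, at cost $h$. If $r<s$, then $c_r\ne c_s$ and $f$ also has a hop. Thus $f$ has at least $t$ arcs of cost $h$, a contradiction.

*Case (ii): $q>0$ and $t=1$.* Exactly one of $c_p\ne c_q$ and $c_r\neq c_s$ holds. So $f$ has a hop, again a contradiction.

*Case (iii): $q>0$ and $t=2$.* Now $p<q<r<s$, $\;c_p<c_q$ and $c_s<c_r$, and $f$ has at most one hop. The map $x\mapsto f(x)$ splits into cycles and two chains, which start at $p$ and $r$ and end at $q$ and $s$. Chains from $p$ to $q$ and from $r$ to $s$ would each need a hop. So the chain from $r$ ends at $q$, and the chain from $p$ ends at $s$.

A hop with $f(x)=q$ would have $x=p$. Hence the last step of the chain from $r$ is the return arc of $c_q$, which gives $\mathrm{last}(c_q)\le r$, that is, $c_q\ge c_r$. Likewise, a hop from $r$ would have $f(r)=s$. Hence $f(r)=\mathrm{first}(c_r)\ge q$, that is, $c_r\ge c_q$. It follows that $c_q=c_r$ and $f(r)=q$.

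Suppose that the chain from $p$ contains the hop $x\mapsto y$. Then $c_x=c_p$ and $c_y=c_s$. Since $\mathrm{last}(c_p)>r$ and $\mathrm{first}(c_s)<q$, this forces $x=p$ and $y=s$. But $p$ and $s$ lie in different blocks. So this chain has no hop, and it runs through all positions with the letter $c_p=c_s$.

A cycle of the map cannot contain exactly one hop. Each cycle is therefore a fixed point, or consists of all positions of one letter, which must exceed $c_q$. Let $R$ consist of these letters and $c_p$.

Extend the route by the initial segment $0,\dots,p$ and the final segment $s+1,\dots,m+1$. Replace its arc from $r$ to $q+1$ by the path
$$r,\ r+1,\dots,s,\ p+1,\dots,q+1 .$$
The result is a route of the whole section, and it is described by $f_R$. By Lemma 2, $W$ accepts $R$. But $\min R=c_p$ and $c_p+1\notin R$, contrary to Lemma 1(ii). □

A tour of a window has two paths, and a route accounts for only one. We shall insert extra nodes that force the other.

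**Theorem 1.** *From a 3-CNF formula $\varphi$ one can construct, in polynomial time, an integer matrix $C$ obeying the triangle inequality such that*

(i) *every proper window of $C$ is pyramidal solvable;*

(ii) *$C$ is pyramidal solvable iff $\varphi$ is unsatisfiable.*

**Proof.** Let $n=2m+1$. For $1\le x\le m$, node $2x$ stands for node $x$ of the path problem. Call $3,5,\dots,n-2$ *spacers*. Put $B(x,y)=0$ if $x>y$ and at least one of $x,y$ is a spacer. Otherwise put
$$B(x,y)=d\big(\lfloor x/2\rfloor,\lfloor (y-1)/2\rfloor\big).$$
An arc $(x,y)$ into a spacer $y$ receives the penalty $I(x,y)$, and an arc out of a spacer $x$ receives the penalty $O(x,y)$, where
$$
I(x,y)=\begin{cases}0&x>y,\ x\text{ a spacer},\\ n+1-x&x>y,\ x\text{ not a spacer},\\ n+1&x<y,\end{cases}
\qquad
O(x,y)=\begin{cases}0&y<x,\ y\text{ a spacer},\\ y&y<x,\ y\text{ not a spacer},\\ n+1&y>x.\end{cases}
$$
All other values of $I$ and $O$ are zero. Let $C=B+5h(I+O)$.

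Consider a window $C[i,j;a,b;u,v]$. We may assume $a<b$. Then $\{a,\dots,b\}$ consists of spacers $e_1>\dots>e_k$ and even nodes $2(q+1),\dots,2r$, with at least one of each kind. Call a tour *regular* if its path from $u$ to $j$ is $u,e_1,\dots,e_k,j$.

The other path of a regular tour corresponds to a route of the section
$$\big(\lfloor i/2\rfloor,\ q,\ r,\ \lfloor (v-1)/2\rfloor\big).$$
This correspondence is a bijection, and the $B$-cost of the tour is the cost of the route. The tour is pyramidal iff the route is straight.

The total penalty of a tour has one term for each spacer column and each spacer row of the window. A regular tour minimizes every term:

- The terms for column $v$ and row $i$, if present, are $n+1$ in every tour.
- The term for column $e_1$ is minimized by row $u$ alone.
- The term for row $e_k$ is minimized by column $j$ alone.
- All remaining terms vanish in a regular tour.

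Conversely, a tour of minimum penalty contains $(u,e_1)$ and $(e_k,j)$, and enters each of $e_2,\dots,e_k$ from a larger spacer. By induction on $t$, it enters $e_t$ from $e_{t-1}$. So it is regular.

An irregular tour thus pays at least $5h$ more in penalties. Since $B\ge0$ and the straight route costs at most $4h$, every optimal tour is regular. The section is the whole section iff the window is $C$ itself. Lemma 3 now gives (i) and (ii), and Observation 2 gives the triangle inequality. □

**Corollary 1.** *Let $Q$ be any sufficiency condition, hereditary or not, that is implied by $H^*$. Testing $Q$ is coNP-hard, even under the triangle inequality. In particular, testing each of $H$, $H^*$, $H_U$ and $H_U^*$ is coNP-complete.*

**Proof.** The matrix of Theorem 1 satisfies $H^*$ if $\varphi$ is unsatisfiable, and satisfies no sufficiency condition otherwise. Membership in coNP is in Observation 1. □

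**Corollary 2.** *Unless P = NP, no polynomially testable sufficiency condition generalizes all polynomially testable hereditary sufficiency conditions.*

**Proof.** The windows of any one matrix satisfying $H^*$ form a finite hereditary class of pyramidal solvable matrices. A common generalization would therefore be implied by $H^*$. □

The construction also shows how little heredity restricts the shape of an optimal tour. By Lemma 1 of [2], node $n-1$ is a peak of every optimal tour of a smallest counterexample to a hereditary property. The total number of peaks, however, cannot be bounded. If $\varphi$ is the conjunction of its variables, the optimal route uses all $N$ return arcs, and each of them starts at a peak.

## 4. A further hardness result for symmetric matrices

The matrix of Theorem 1 is not symmetric. When only upper windows are involved, a symmetric construction is possible. It uses subtour patching (see [12]) and the following NP-complete problem, *exact cover by 3-sets* [11]: given a family $\mathcal F$ of 3-subsets covering $\{1,\dots,3k\}$, do $k$ of them already cover it?

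**Theorem 2.** *From such a family $\mathcal F$ one can construct, in polynomial time, a symmetric integer matrix $C$ obeying the triangle inequality such that every proper upper window is pyramidal solvable, and $C$ is pyramidal solvable iff there is no exact cover.*

**Proof.** Use the members of $\mathcal F$ and two symbols $Y,Z$ as letters. Let $E_e$ list the sets containing $e$, and let $T$ list all sets. Form the word
$$c_0c_1\cdots c_m=Y\,Z\,E_1\,Z\,E_2\cdots Z\,E_{3k}\,Z\,T\,Y\,Z .$$
Neighboring letters differ, and the last occurrences of the letters form the final segment $TYZ$. As before, $\nu(x)$ is the cyclically next position with the letter $c_x$.

Let $n=2m+3$. Position $x$ has two nodes $x^-=2x+2$ and $x^+=2x+3$, both carrying the letter $c_x$. With $K=(k+2)n$, the edges have the following costs.

- The *links* $\{1,2\}$ and $\{x^+,(x+1)^-\}$ cost $-K$.
- The *switches* $\{x^-,x^+\}$ cost $0$, except that $\{n-1,n\}$ costs $k+1$.
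- The *letter edges* $\{x^+,\nu(x)^-\}$ cost $1$ if $c_x\in\mathcal F$ and $\nu(x)<x$, and $0$ otherwise.
- An edge $\{1,t\}$ with $t\ge3$ costs $K(n-t)$.
- Every remaining edge $\{s,t\}$ with $s<t$ is *expensive* and costs $(k+2)(n-s)$.

A tour of an upper window is a path from $u$ to $v$ through $1,\dots,b$. We may assume $b\ge3$ and, by symmetry, $u\ge v$. Let $\sigma$ be the pyramidal tour $u,1,2,\dots,b,v$.

The total cost of the links and the edges at node $1$ is a multiple of $K$. It is minimized exactly by the tours that contain $\{1,u\}$ and all links of $\sigma$. (If $u=v$, we name the two ends accordingly.) The remaining cost is always nonnegative. For $\sigma$ it comes from $\{b,v\}$ alone and is at most $(k+2)(n-b)<K$. So every optimal tour contains $\{1,u\}$ and all links of $\sigma$.

Suppose that an optimal tour $\tau$ is cheaper than $\sigma$. It cannot contain $\{b,v\}$. It cannot contain an expensive edge either, since the smaller end of that edge would be below $b$. Delete $\{1,u\}$ and the links from $\tau$. What remains is a set $S$ of switches and letter edges.

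Let $x$ be the position of $b$. In $S$, the nodes $2,\dots,b-1$ and $v$ have degree one. Node $b$ has degree one if $b=x^-$ and degree two if $b=x^+$. Each edge of $S$ joins nodes with the same letter, so the degrees belonging to each letter have an even sum. It follows that $v$ carries the letter $c_x$.

*Case (i): $b<n-1$.* If $x$ were a last occurrence, $\{b,v\}$ would be a switch of cost zero, and $\sigma$ would be optimal. So no position up to $x$ is a last occurrence.

If $b=x^+$, its letter edge leads above $b$, so $b$ cannot have degree two in $S$. Hence $b=x^-$, and $S$ contains the letter edge $\{y^+,x^-\}$, where $y<x$ is the previous occurrence of $c_x$.

Take any other letter, and let $z_1<z_2<\cdots$ be its positions below $x$. The letter edge at $z_1^-$ is unavailable, so $S$ contains the switch at $z_1$. It then contains the switch at $z_2$, and so on. Thus $\tau$ contains all switches strictly between $y$ and $x$. Together with the links and $\{y^+,x^-\}$ they form a subtour, a contradiction. So $\sigma$ is optimal in every proper upper window.

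*Case (ii): $b=n-1$.* Now $S$ is a perfect matching on $\{2,\dots,n\}$. For each letter it contains either all the switches or all the letter edges. In the latter case we call the letter *selected*.

Since $\{n-1,n\}\notin\tau$, the letter $Z$ is selected. Since $\tau$ is cheaper than $\sigma$, at most $k$ sets are selected. Each $E_e$ contains a selected set, for otherwise a letter edge of $Z$ would close a subtour around $E_e$. So an exact cover exists.

Conversely, suppose an exact cover is given. Take the links, the edge $\{1,n\}$, and the matching in which only $Z$ is selected. Orient the links upward, $\{1,n\}$ toward $1$, and the matching edges from minus to plus. This gives one directed cycle for each $E_e$, one for the segment $TY$, and one through node $1$.

Selecting a letter whose switches lie on distinct cycles merges these cycles. The sets of the cover therefore merge all the $E_e$ with $TY$, and selecting $Y$ then produces a tour. Its cost is one less than that of $\sigma$. As shown above, no optimal tour then contains $\{n-1,n\}$, so none is pyramidal. Observation 2 completes the proof. □

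**Corollary 3.** *Testing $H_U$ or $H_U^*$ is coNP-complete for symmetric matrices obeying the triangle inequality.*

## 5. A polynomial test for symmetric matrices

Throughout this section $C$ is symmetric. We direct both paths of a window tour upward, from $i$ to $v$ and from $j$ to $u$. For $w<x<y<z$, put
$$
\begin{aligned}
D(w,x,y,z)&=C(w,y)+C(x,z)-C(w,x)-C(y,z),\\
V(w,x,y,z)&=C(w,z)+C(x,y)-C(w,x)-C(y,z).
\end{aligned}
$$

**Definition 6.** The matrix $C$ satisfies property $M$ if, for each $a$ with $2\le a\le n-2$, at least one of the following holds:

$(D_a)$ $\;D(w,a,a+1,z)\ge0$ for all $w<a$ and $z>a+1$;

$(V_a)$ $\;V(w,a,a+1,z)\ge0$ for all $w<a$ and $z>a+1$.

The symmetric Demidenko condition requires $(D_a)$ for every $a$, and the Van der Veen condition requires $(V_a)$ for every $a$.

**Lemma 4.** *If all windows of order four are pyramidal solvable, then $C$ satisfies $M$.*

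**Proof.** Suppose that both $(D_a)$ and $(V_a)$ fail, and let $b=a+1$. Put
$$\lambda_w=C(w,a)-C(w,b),\qquad \mu_z=C(a,z)-C(b,z),\qquad V_{wz}=V(w,a,b,z).$$
Then $D(w,a,b,z)=\mu_z-\lambda_w$. Choose $i<a$ maximizing $\lambda_i$ and $v>b$ minimizing $\mu_v$, so that $\lambda_i>\mu_v$. Choose $j<a$ and $u>b$ minimizing $V_{ju}$, so that $V_{ju}<0$.

After subtracting $C(i,b)+C(a,v)+C(j,a)+C(b,u)$, five tours of $C[i,j;a,b;u,v]$ have the following costs.

| Paths | Cost |
|---|---|
| $(i,b,a,v),\ (j,u)$ | $V_{ju}$ |
| $(i,a,b,v),\ (j,u)$ | $V_{ju}+\lambda_i-\mu_v$ |
| $(i,v),\ (j,a,b,u)$ | $V_{iv}+\lambda_i-\mu_v$ |
| $(i,a,v),\ (j,b,u)$ | $\lambda_i-\lambda_j$ |
| $(i,b,v),\ (j,a,u)$ | $\mu_u-\mu_v$ |

The last four are all the pyramidal tours, and each costs more than the first. This is a contradiction. □

Now assume $M$, and color the nodes *left* or *right* as follows. The colors of $1$, $2$ and $n$ are arbitrary. For $2\le a\le n-2$, node $a+1$ gets the color of $a$ if $(D_a)$ holds, and the other color otherwise.

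Place the left nodes in increasing order around a circle, followed by the right nodes in decreasing order. Two edges *cross* if their four ends are distinct and alternate on this circle. The *length* of an edge $\{x,y\}$ is $|x-y|$.

**Lemma 5.** *Let two crossing edges have the ends $w<x<y<z$. Then each joins $\{w,x\}$ to $\{y,z\}$. Replacing them by $\{w,x\}$ and $\{y,z\}$ decreases the total length and does not increase the cost.*

**Proof.** The edges are $\{w,y\},\{x,z\}$ if $x$ and $y$ have the same color, and $\{w,z\},\{x,y\}$ otherwise. The length drops by $2(y-x)$ in both cases. It remains to show that $D\ge0$ in the first case and $V\ge0$ in the second.

For $y=x+1$ this follows from the coloring. Otherwise choose $t$ with $x<t<y$, and apply induction on $y-x$ to whichever of the following identities matches the colors of $x,t,y$:
$$
\begin{aligned}
D(w,x,y,z)&=D(w,x,t,z)+D(w,t,y,z)=V(w,x,t,y)+V(x,t,y,z),\\
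V(w,x,y,z)&=D(w,x,t,y)+V(w,t,y,z)=V(w,x,t,z)+D(x,t,y,z).\qquad\square
\end{aligned}
$$

Summations of this kind are familiar for Van der Veen matrices (see [8]), and single paths with prescribed ends in Demidenko matrices are studied in [6]. A window has two paths, and the difficulty is that an exchange of edges can alter which ends are joined.

**Lemma 6.** *If $C$ satisfies $M$, then every window has an optimal tour with at most two peaks.*

**Proof.** Among the optimal tours of the window, let $\tau$ have minimum total length. Call an edge *mixed* if its ends have different colors.

*Step 1: $\tau$ has at most one mixed descending edge.* Consider any pair of upward paths that has such an edge, and let $(p,q)$ be a shortest one. The nodes $p$ and $q$ split the rest of the circle into two arcs. One of them, $A$, consists of the nodes below $q$ with the color of $q$ and the nodes below $p$ with the color of $p$.

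The other path starts in $A$ and ends outside $A$. So it has an edge $(r,s)$ leaving $A$, and this edge crosses $(p,q)$. If $(r,s)$ were descending, we would have $q<s<r<p$, with $r$ colored like $p$ and $s$ colored like $q$. That contradicts the choice of $(p,q)$. So $(r,s)$ is ascending.

Lemma 5 replaces these two edges by $(r,q)$ and $(p,s)$. This interchanges the final segments of the two paths, and all other edges keep their directions. If $\tau$ had two mixed descending edges, one would survive, and we could make a second such exchange. The original ends would then be joined again. This would give an optimal tour of smaller total length, which is impossible.

*Step 2: every maximal descending subpath of $\tau$ contains a mixed edge.* Fix one of the two paths. No two of its ascending edges cross. Otherwise Lemma 5, with a reversal of the segment between them, would give an optimal tour of smaller total length. The same holds for its descending edges.

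For $a-1\le t\le b$, the nodes up to $t$ form an arc of the circle. The ascending edges of the path across this cut have distinct ends and do not cross, so they can be listed from left to right. The descending edges across the cut form a second list, which is one shorter.

As the cut moves past a node of the path, the lists change only at the end given by the color of that node. A valley adds an edge to both lists. A peak removes an edge from both. Any other node replaces an edge of one list by its neighbor on the same monotone subpath.

Let a maximal descending subpath run from the peak $p$ to the valley $q$, and say that $q$ is left. At $q$, this subpath and the ascending subpath from $q$ enter their lists at the left end. As long as both remain, they have the same rank from the left. The ascending one is never rightmost during this time, because its list is longer. It can be removed at the left only together with the descending one. So it is still present when the cut reaches $p$.

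If $p$ were left, both subpaths would be removed at $p$ and would form a subtour. Thus $p$ is right, and the descending subpath contains a mixed edge.

By Steps 1 and 2, the two paths together have at most one maximal descending subpath. So $\tau$ has at most one peak besides the last node of the window. □

**Theorem 3.** *For symmetric matrices, property $H^*$ can be tested with $O(n^{10})$ additions and comparisons.*

**Proof.** Test $M$ in $O(n^3)$ steps. If it fails, then $H^*$ fails by Lemma 4. Otherwise we compute the optimal value of each of the $O(n^6)$ windows and compare it with the cost of the best pyramidal tour.

By Lemma 6, some optimal tour of a window induces at most two paths on each proper initial segment of its nodes, since every complementary path contains a peak. We optimize over all such tours by dynamic programming, adding the nodes in increasing order.

A state records the first and last node of each current path. A new node starts a path, extends one, or joins two, and the final node closes the tour. After each step, either the new node is an end of a path or only one path remains. Hence there are $O(n^3)$ states per node, each with $O(1)$ successors, and a window takes $O(n^4)$ steps. □

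If $i=j$ or $u=v$, a single exchange in Step 1 already gives a tour of the same window, so $\tau$ is pyramidal. This includes the symmetric theorems of Demidenko and Van der Veen. With Lemma 4, it shows that a symmetric matrix of order at least five is pyramidal solvable whenever all its proper windows are. Asymmetry is therefore essential in Theorem 1.

Two examples show that, for symmetric matrices, $H^*$ lies strictly between the Demidenko condition and $M$.

First, let $n\ge4$ and $C(x,y)=|x-y|$, except that the edges $\{1,3\}$ and $\{2,4\}$ cost $0$. Then $(D_2)$ fails. In a window, all pyramidal tours have the same length $L$, and all other tours have length at least $L+2$. A nonpyramidal tour thus costs at least $L-2$, and it costs less than $L$ only if it uses both exceptional edges. Every edge of a window lies on a pyramidal tour, so in that case some pyramidal tour costs at most $L-2$. Hence $C$ satisfies $H^*$.

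Second, let $n=8$, with $C(x,y)=0$ if $|x-y|=2$ and $C(x,y)=1$ otherwise. This is a Van der Veen matrix. In $C[3,1;4,5;8,6]$, the paths $(3,5,4,6)$ and $(1,8)$ cost $2$, while every pyramidal tour costs at least $3$. So $C$ satisfies neither $H^*$ nor $H$.

The proof of Lemma 4 may select a window with $i=j$ or $u=v$, and such a window need not be an iterated minor. For this reason Theorem 3 does not cover $H$. The complexity of testing $H$ for symmetric matrices remains open.

## Appendix A

*Demidenko condition* [10, 12]. For all $i<j<j+1<k$, both $C$ and its transpose satisfy
$$
\begin{aligned}
C(i,j)+C(j,j+1)+C(j+1,k)&\le C(i,j+1)+C(j+1,j)+C(j,k),\\
C(i,j)+C(k,j+1)&\le C(i,j+1)+C(k,j).
\end{aligned}
$$

*Van der Veen condition* [15]. The matrix $C$ is symmetric and, for all $i<j<j+1<k$,
$$C(i,j)+C(j+1,k)\le C(i,k)+C(j,j+1).$$
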